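# A Short Proof of the RIP Bounds for Generalized Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Generalized orthogonal matching pursuit (gOMP) selects $N$ atoms per iteration to reconstruct a $K$-sparse signal from noise-free measurements $\mathbf y=\mathbf{\Phi x}$. Satpathi, Das and Chakraborty gave two conditions for exact recovery within $K$ iterations: $\delta_{NK}<\frac{\sqrt N}{\sqrt K+2\sqrt N}$, which needs $NK\ge2$, and $\delta_{NK+1}<\frac{\sqrt N}{\sqrt K+\sqrt N}$. This letter derives both from one triangle inequality for the estimation error. The proof uses no projected matrices, pseudo-inverses or tuned parameters, and no division into cases. It gives the second condition in its known stronger form $\delta_{NK+1}<\sqrt{N/(K+N)}$. For $N,K\ge2$, we also show that the order $NK+1$ in this last condition can be lowered to $NK$.**

***Index Terms*—Compressive sensing, exact recovery, greedy algorithms, restricted isometry property.**

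## I. Introduction

The gOMP algorithm [1] is a greedy method for recovering a vector $\mathbf x\in\mathbb R^n$ from

$$\mathbf y=\mathbf{\Phi x},$$

where $\mathbf\Phi$ is a real $m\times n$ matrix with $m<n$, and $\mathbf x$ is $K$-sparse, i.e., has at most $K$ nonzero entries. Each iteration selects $N$ columns (atoms) of $\mathbf\Phi$. The choice $N=1$ gives orthogonal matching pursuit (OMP). Recovery guarantees are commonly expressed through the restricted isometry property (RIP).

*Definition 1:* The RIP constant $\delta_s$ of $\mathbf\Phi$ is the least nonnegative number such that every $s$-sparse $\mathbf v$ obeys

$$\big|\,\|\mathbf{\Phi v}\|_2^2-\|\mathbf v\|_2^2\,\big|\le\delta_s\|\mathbf v\|_2^2. \tag{1}$$

Clearly, $\delta_s$ is nondecreasing in $s$.

Wang, Kwon and Shim [1] proved recovery within $K$ iterations under $\delta_{NK}<\frac{\sqrt N}{\sqrt K+3\sqrt N}$, for $K>1$ and $N\le K$. Satpathi, Das and Chakraborty [2] replaced the 3 by 2. Their proof has three parts:

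- an upper bound on the incorrect correlations, imported from [1, Lemma 3.6];
- an RIP estimate for the matrix obtained by projecting out the selected atoms;
- a lower bound on the correct correlations, derived from that estimate.

Shen *et al.* [3], who have a sharper estimate for the projected matrix, later reduced the 2 to 1.27.

A separate argument in [2] gives the condition $\delta_{NK+1}<\frac{\sqrt N}{\sqrt K+\sqrt N}$. Wen *et al.* [4] and Chen and Ge [5] relaxed it to $\delta_{NK+1}<\sqrt{N/(K+N)}$. They extend Mo's proof for OMP [6], which applies the RIP to two auxiliary vectors built from a tuned parameter. Since $\delta_{NK+1}$ can exceed $\delta_{NK}$, these results do not directly give the bound of order $NK$.

In this letter, both theorems of [2] are deduced from one inequality, which holds whenever $\delta_{NK}<1$ and the algorithm fails (Lemma 2). Separating one small entry of the error vector gives the bound of order $NK$ for all $NK\ge2$ (Theorem 1). In the remaining case $N=K=1$, that bound is not sufficient (Remark 1). Applying the Cauchy–Schwarz inequality instead gives the bound of [4], [5], and hence the second theorem of [2] (Theorem 2). No result from the compressive sensing literature is assumed.

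## II. Notations and the gOMP Algorithm

### A. Notations

We write $\mathbf v_A$ for the subvector of $\mathbf v$ indexed by $A\subset\{1,\dots,n\}$, $A-B$ for set difference, and a superscript $t$ for transposition. We fix a set $T$ of exactly $K$ indices containing $\operatorname{supp}(\mathbf x)$, and put

$$\mathbf E=\mathbf\Phi^t\mathbf\Phi-\mathbf I.$$

The atoms need not have unit norm, and $N$ may exceed $K$.

### B. The gOMP Algorithm

Table I states the algorithm. Ties may be resolved arbitrarily. Two properties of the least squares step will be used. First, $\mathbf\Phi^t\mathbf r^k$ vanishes on $\Lambda^k$, by the normal equations. Second, $T\subset\Lambda^k$ implies $\mathbf r^k=\mathbf 0$, because $\mathbf x$ is then a candidate in the minimization.

**TABLE I. The gOMP algorithm**

| Step | Operation |
|---|---|
| Input | $\mathbf y$, $\mathbf\Phi$, and positive integers $K,N$ with $NK\le m$ |
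| Start | $k=0$, $\Lambda^0=\emptyset$, $\mathbf x^0=\mathbf 0$, $\mathbf r^0=\mathbf y$ |
| Loop | Repeat steps 1–3 while $k<K$ and $\mathbf r^k\ne\mathbf 0$ |
| 1. Select | Let $h^{k+1}$ index $N$ entries of $\mathbf\Phi^t\mathbf r^k$ of largest magnitude, and set $\Lambda^{k+1}=\Lambda^k\cup h^{k+1}$ |
| 2. Fit | Let $\mathbf x^{k+1}$ minimize $\Vert\mathbf y-\mathbf{\Phi z}\Vert_2$ over $\operatorname{supp}(\mathbf z)\subset\Lambda^{k+1}$ |
| 3. Update | Set $\mathbf r^{k+1}=\mathbf y-\mathbf{\Phi x}^{k+1}$ and increase $k$ by one |
| Output | $\mathbf x^k$ |

## III. Proposed Proof of the Bounds

Instead of estimating the correct and incorrect correlations separately, we regard the whole correlation vector as the estimation error $\mathbf u$ plus a perturbation $\mathbf{Eu}$. Lemma 1 says that the perturbation is small on small index sets. Lemma 2 says that a failure forces it to be large on one of them.

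This viewpoint, and the later use of Cauchy–Schwarz on two disjoint sets, come from Foucart's analysis of hard thresholding pursuit [7]. Lemma 1 is standard [8, Lemma 6.16]. The representation of the residual on $T\cup\Lambda^k$ and the index count appear in the proof of [2, Theorem 2]. The comparison that produces the factor $\sqrt{K/N}$ is used in [1] and [2].

*Lemma 1:* If $|U\cup\operatorname{supp}(\mathbf v)|\le s$, then $\|(\mathbf{Ev})_U\|_2\le\delta_s\|\mathbf v\|_2$.

*Proof:* See Appendix A. □

*Lemma 2:* Suppose that $\delta_{NK}<1$ and that gOMP does not return $\mathbf x$. Then there are disjoint sets $S,W$ with

$$K\le|S|\le NK,\qquad |S\cup W|\le NK+1,$$

and a unit vector $\mathbf u$ supported in $S$, such that

$$1\le\|(\mathbf{Eu})_S\|_2+\sqrt{K/N}\,\|(\mathbf{Eu})_W\|_2. \tag{2}$$

*Proof:* Follow the algorithm for as long as each iteration selects a new index of $T$, and let $k\ge0$ be the number of these iterations. Put $S=T\cup\Lambda^k$ and $\mathbf u=\mathbf x-\mathbf x^k$. Then $\mathbf u$ is supported in $S$, $\mathbf r^k=\mathbf{\Phi u}$, and

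$$K\le|S|\le K+(N-1)k\le NK. \tag{3}$$

If $\mathbf r^k$ were zero, then $\delta_{NK}<1$ would force $\mathbf u=\mathbf 0$, and the algorithm would return $\mathbf x$. Hence $\mathbf r^k\neq\mathbf 0$. It follows that $\mathbf u\ne\mathbf 0$ and $T\not\subset\Lambda^k$, so $k<K$.

Another iteration therefore takes place. By the choice of $k$, its selection $h=h^{k+1}$ avoids $T-\Lambda^k$. Thus $W=h-\Lambda^k$ is disjoint from $S$, and

$$|S\cup W|\le K+(N-1)(K-1)+N=NK+1.$$

The correlation vector $\mathbf c=\mathbf\Phi^t\mathbf r^k=\mathbf u+\mathbf{Eu}$ vanishes on $\Lambda^k$. None of its at most $K$ entries on $T-\Lambda^k$ was selected, so none exceeds in magnitude any of its $N$ entries on $h$. Consequently,

$$\|\mathbf c_S\|_2\le\sqrt{K/N}\,\|\mathbf c_h\|_2=\sqrt{K/N}\,\|\mathbf c_W\|_2. \tag{4}$$

Since $\mathbf u$ vanishes outside $S$, we have $\mathbf c_W=(\mathbf{Eu})_W$, and the triangle inequality gives

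$$\|\mathbf u\|_2\le\|(\mathbf{Eu})_S\|_2+\|\mathbf c_S\|_2\le\|(\mathbf{Eu})_S\|_2+\sqrt{K/N}\,\|(\mathbf{Eu})_W\|_2 .$$

Rescaling $\mathbf u$ to unit norm yields (2). □

*Theorem 1 ([2, Theorem 1]):* Let $NK\ge2$. Then gOMP recovers every $K$-sparse $\mathbf x$ from $\mathbf y=\mathbf{\Phi x}$ within $K$ iterations if

$$\delta_{NK}<\frac{\sqrt N}{\sqrt K+2\sqrt N}.$$

*Proof:* Suppose that it fails, and take $S,W,\mathbf u$ from Lemma 2. As $|S|\ge K$, some $j\in S$ has $|u_j|\le1/\sqrt K$. Write $\mathbf u=\mathbf v+\mathbf w$, where $\mathbf w$ keeps only the $j$-th entry of $\mathbf u$.

The set $W\cup\operatorname{supp}(\mathbf v)$ lies in $(S\cup W)-\{j\}$, so it has at most $NK$ elements. Lemma 1 therefore gives

$$\|(\mathbf{Eu})_S\|_2\le\delta_{NK},\qquad \|(\mathbf{Ev})_W\|_2\le\delta_{NK},\qquad |(\mathbf{Ew})_i|\le\frac{\delta_2}{\sqrt K}\ \text{ for each } i .$$

By its construction, $W$ has at most $N$ elements. Substitution in (2) now shows that

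$$1\le\delta_{NK}+\sqrt{\frac KN}\left(\delta_{NK}+\sqrt{\frac NK}\,\delta_2\right)=\left(1+\sqrt{\frac KN}\right)\delta_{NK}+\delta_2. \tag{5}$$

Because $\delta_2\le\delta_{NK}$, the right side is at most $(2+\sqrt{K/N})\,\delta_{NK}<1$, a contradiction. □

*Theorem 2 ([4], [5]):* For all $N,K\ge1$, gOMP recovers every $K$-sparse $\mathbf x$ from $\mathbf y=\mathbf{\Phi x}$ within $K$ iterations if

$$\delta_{NK+1}<\sqrt{\frac{N}{K+N}}.$$

In particular, the condition $\delta_{NK+1}<\frac{\sqrt N}{\sqrt K+\sqrt N}$ of [2, Theorem 2] suffices.

*Proof:* Suppose that it fails. Since $\delta_{NK}\le\delta_{NK+1}<1$, Lemma 2 applies. The sets $S$ and $W$ are disjoint, so (2), Cauchy–Schwarz and Lemma 1 give the contradiction

$$1\le\sqrt{1+K/N}\;\|(\mathbf{Eu})_{S\cup W}\|_2\le\sqrt{1+K/N}\;\delta_{NK+1}<1. \tag{6}$$

The last assertion follows from $\sqrt{K+N}\le\sqrt K+\sqrt N$. □

The proofs of both theorems are complete. We close the section with two remarks on their hypotheses.

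*Remark 1:* The restriction $NK\ge2$ is not written in [2, Theorem 1], but it cannot be omitted. For $N=K=1$, take

$$\mathbf\Phi=\begin{bmatrix}1&1.1&0\\0&0.1&1\end{bmatrix},\qquad\mathbf x=(1,0,0)^t.$$

Any two columns are independent, and $\delta_1=0.22<1/3$. Yet $\mathbf\Phi^t\mathbf y=(1,1.1,0)^t$, so the wrong atom is selected. If the columns have unit norm and are pairwise independent, our proof covers $N=K=1$ as well: then $\delta_1=0$ and $\delta_2<1$, which contradicts (5).

*Remark 2:* For $N,K\ge2$, the condition

$$\delta_{NK}<\sqrt{\frac N{K+N}} \tag{7}$$

is already sufficient, which improves the bounds of [2]–[5] in this range. In view of (6), it is enough to obtain Lemma 2 with $|S\cup W|\le NK$.

Suppose that its proof produces $|S\cup W|=NK+1$. By (3) and $N\ge2$, this forces $k=K-1$ and $|W|=N$. Then $T-\Lambda^k$ is a single index, so $\mathbf c_S$ has at most one nonzero entry. Delete any one index from $W$ to form $W'$. Since $K(N-1)\ge N$,

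$$\|\mathbf c_S\|_2\le\frac{\|\mathbf c_{W'}\|_2}{\sqrt{N-1}}\le\sqrt{K/N}\,\|\mathbf c_{W'}\|_2 .$$

Using this in place of (4) gives (2) with $W'$ instead of $W$, and $|S\cup W'|=NK$ as required.

## IV. Conclusions

The two noise-free recovery guarantees of [2] follow from the single inequality (2). For the bound of order $NK$ with $NK\ge2$, the removal of one small coordinate replaces both the projected RIP lemma of [2] and the correlation estimate imported from [1]. For the bound of order $NK+1$, one use of Cauchy–Schwarz replaces the auxiliary vectors of [4]–[6] and gives the same constant. When $N,K\ge2$, that constant is also valid at order $NK$.

## Appendix A: Proof of Lemma 1

Let $A=U\cup\operatorname{supp}(\mathbf v)$, and let $\mathbf M$ be the principal submatrix of $\mathbf E$ indexed by $A$. Since $|A|\le s$, (1) gives $|\mathbf z^t\mathbf{Mz}|\le\delta_s\|\mathbf z\|_2^2$ for all $\mathbf z\in\mathbb R^{|A|}$. As $\mathbf M$ is symmetric, its spectral norm is at most $\delta_s$. The claim follows because $(\mathbf{Ev})_U$ is a subvector of $\mathbf{Mv}_A$. □

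## References

[1] J. Wang, S. Kwon, and B. Shim, "Generalized orthogonal matching pursuit," *IEEE Trans. Signal Process.*, vol. 60, no. 12, pp. 6202–6216, 2012.

[2] S. Satpathi, R. L. Das, and M. Chakraborty, "Improving the bound on the RIP constant in generalized orthogonal matching pursuit," *IEEE Signal Process. Lett.*, vol. 20, no. 11, pp. 1074–1077, 2013.

[3] Y. Shen, B. Li, W. Pan, and J. Li, "Analysis of generalised orthogonal matching pursuit using restricted isometry constant," *Electron. Lett.*, vol. 50, no. 14, pp. 1020–1022, 2014.

[4] J. Wen, Z. Zhou, D. Li, and X. Tang, "A novel sufficient condition for generalized orthogonal matching pursuit," arXiv:1603.01507, 2016.

[5] W. Chen and H. Ge, "A sharp bound on RIC in generalized orthogonal matching pursuit," arXiv:1604.03306, 2016.

[6] Q. Mo, "A sharp restricted isometry constant bound of orthogonal matching pursuit," arXiv:1501.01708, 2015.

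[7] S. Foucart, "Hard thresholding pursuit: An algorithm for compressive sensing," *SIAM J. Numer. Anal.*, vol. 49, no. 6, pp. 2543–2563, 2011.

[8] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. New York, NY, USA: Birkhäuser, 2013.
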